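# An elementary proof of the likelihood increment bound for forward regression in Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of forward regression for high-dimensional Cox models rests on a theorem of Hong, Zheng and Li: whenever a small working model omits an active covariate, adding one covariate raises the log partial likelihood by a definite amount. We give a short proof that follows one coordinate of the score and uses Hoeffding's inequality as its only probabilistic tool. It reduces the remainder from $\sqrt{n\rho^2\ln p}$ to $\rho\ln p$ and weakens the growth condition from $\rho^4\ln p/n\to0$ to $\rho^3\ln p/n\to0$, where $\rho$ bounds the model size. One correction is necessary. The original proof uses its sign condition in a stronger form than the printed one, and we show that the theorem is false under the printed form. We prove the whole theorem under the form that is used. We also prove it under the printed form when $\rho$ exceeds a constant multiple of the true model size, as it does in all of the original corollaries.

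**Keywords:** Forward selection, partial likelihood, score function, Hoeffding's inequality, sure screening

## 1. Introduction

Genomic studies of survival often record far more covariates ($p$) than subjects ($n$). Forward regression handles such data by building a model one covariate at a time. Its screening property was established for linear models by [1] and extended to Cox models by Hong, Zheng and Li [2]. Let $\mathcal M$ be the set of active covariates, and let $\Delta(S)$ be the largest gain in maximized log partial likelihood from adding one covariate to a model $S$. Theorem 1 of [2] asserts that, under regularity conditions and $\rho^4\ln p/n\to0$,

$$
\Pr\Big\{\min_{|S|<\rho,\ \mathcal M\not\subset S}\Delta(S)\ge c_1n^{1-2\alpha}-c_2\sqrt{n\rho^2\ln p}\Big\}\ge1-8p^{-3\rho},\tag{1}
$$

where $n^{-\alpha}$ is the signal strength and $c_1,c_2$ are positive constants. The only proof we know is the original one. It approximates two maximized likelihoods separately and subtracts them. This takes seven lemmas, which draw on Vapnik–Chervonenkis bounds, symmetrization, and the inequalities of Talagrand, Bousquet and Bernstein.

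Other work suggests looking at the score instead. Marginal screening by the score at zero was studied by [3] and [4], and [4] pointed out that scores simplify screening proofs. Bounding a greedy gain by a squared partial derivative is standard in sparse optimization [5, 6]. For Cox models, the closest work is [7], which proves selection consistency for the gradient-based Chebyshev greedy algorithm.

We apply this idea to (1). The gain from adding covariate $j$ is at least a multiple of the squared $j$th score at the current fit, so the larger model need not be analyzed. The sign argument of [2] bounds the population score at every coefficient vector of the current model, so the fit need only stay in a bounded set. A single concentration bound for the score keeps the fit in that set and carries the population bound over to the sample.

We also find that (1) is false under the literal hypotheses of [2], so that version cannot be proved. Theorem 1 below proves (1), in a sharper form, under the hypotheses that the original proof uses. Proposition 1 and Theorem 2 concern the literal hypotheses and are not needed for Theorem 1.

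Section 2 sets up the model and the basic inequality. Section 3 gives the conditions and results, and Section 4 concludes. The lemmas and proofs are in the appendix.

## 2. Partial likelihood increments and the score

As in [2], the covariates outnumber the subjects; we use only $p\ge n$. We observe $n$ independent copies $(Y_i,\delta_i,\mathbf X_i)$ of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Given $\mathbf X$, the survival time $T$ and the censoring time $C$ are independent, and $T$ has hazard $\lambda_0(t)\exp(\beta_0^\top\mathbf X)$. The set $\mathcal M=\{j:\beta_{0j}\ne0\}$ is nonempty. With $N_i(t)=I(Y_i\le t,\delta_i=1)$ and $\bar Y_i(t)=I(Y_i\ge t)$, the log partial likelihood is

$$
\ell(\beta)=\sum_{i=1}^n\int_0^\tau\Big[\beta^\top\mathbf X_i-\ln\sum_{l=1}^n\bar Y_l(t)e^{\beta^\top\mathbf X_l}\Big]dN_i(t).
$$

All coefficient vectors lie in $\mathbb R^p$, and $\mathbf e_j$ is the $j$th unit vector. Let $\hat\beta_S$ maximize $\ell$ over the vectors supported on $S$. Forward regression adds to $S$ an index attaining

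$$
\Delta(S)=\max_{j\notin S}\{\ell(\hat\beta_{S\cup\{j\}})-\ell(\hat\beta_S)\}.
$$

Define the sample and population risk-set means

$$
\hat{\mathbf m}(\beta,t)=\frac{\sum_l\bar Y_l(t)e^{\beta^\top\mathbf X_l}\mathbf X_l}{\sum_l\bar Y_l(t)e^{\beta^\top\mathbf X_l}},\qquad
\mathbf m(\beta,t)=\frac{\mathrm E\{\bar Y(t)e^{\beta^\top\mathbf X}\mathbf X\}}{\mathrm E\{\bar Y(t)e^{\beta^\top\mathbf X}\}}.
$$

The score $\mathbf U=n^{-1}\nabla\ell$ and its population version are

$$
\mathbf U(\beta)=\frac1n\sum_{i=1}^n\int_0^\tau\{\mathbf X_i-\hat{\mathbf m}(\beta,t)\}dN_i(t),\qquad
\mathbf u(\beta)=\mathrm E\int_0^\tau\{\mathbf X-\mathbf m(\beta,t)\}dN(t).
$$

Differentiation gives $\mathbf H(\beta):=-\nabla\mathbf u(\beta)=\mathrm E\int_0^\tau\mathbf V(\beta,t)\,dN(t)$. Here $\mathbf V(\beta,t)$ is the covariance matrix of $\mathbf X$ under the law $Q_{\beta,t}$ obtained by reweighting in proportion to $\bar Y(t)e^{\beta^\top\mathbf X}$. The same formula holds for $-\nabla\mathbf U$ with the empirical law.

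Suppose that $|X_j|\le K$ for all $j$. Both matrices are then positive semidefinite, with entries at most $K^2$ in absolute value. Hence $\ell$ is concave, and

$$
\text{every }U_j\text{ and }u_j\text{ is }K^2\text{-Lipschitz with respect to }\|\cdot\|_1.\tag{2}
$$

In particular, $\ell(\hat\beta_S+s\mathbf e_j)-\ell(\hat\beta_S)\ge nsU_j(\hat\beta_S)-nK^2s^2/2$. Taking $s=U_j(\hat\beta_S)/K^2$ gives the usual greedy step inequality [5, 6]:

$$
\Delta(S)\ge\frac{n}{2K^2}\,U_j(\hat\beta_S)^2\qquad\text{for every }j\notin S.\tag{3}
$$

## 3. Theoretical Properties

The least false value $\beta_S^*$ is the unique vector supported on $S$ with $u_j(\beta_S^*)=0$ for all $j\in S$. For bounded $g$, the model gives

$$
\mathrm E\{g(\mathbf X)dN(t)\}=\mathrm E\{g(\mathbf X)\bar Y(t)e^{\beta_0^\top\mathbf X}\}\lambda_0(t)dt.
$$

This shows that our definition agrees with equation (4) of [2]. It also shows that $\mathbf u(\beta_0)=\mathbf 0$, so $\beta^*_{\mathcal M}=\beta_0$.

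Write $f_T,S_T$ and $f_C,S_C$ for the densities and survival functions of $T$ and $C$ given $\mathbf X$, with the argument $\mathbf X$ suppressed. Let $\mathcal M_O$ consist of $\mathcal M$ and the indices of the covariates that affect $C$.

### 3.1. Regularity conditions

The following are the conditions of [2] in our notation. The integer $\rho>|\mathcal M|$ may depend on $n$, but the positive constants $\omega,K,L,\zeta,\kappa_{\min},\kappa_{\max},\alpha$ may not.

(A) $\tau<\infty$ and $\Pr(Y\ge\tau)=\omega>0$.

(B) For all $j$, $|X_j|\le K$, $\mathrm E X_j=0$ and $\mathrm E X_j^2=1$, where $K>1$.

(C) For $|S|\le\rho$, the eigenvalues of $\mathrm E(\mathbf X_S\mathbf X_S^\top)$ lie in $(\kappa_{\min},\kappa_{\max})$.

(D) For $|S|\le\rho$, $\|\beta_S^*\|_1\le L$.

(E) For $j\in\mathcal M$, $\big|\int_0^\tau\mathrm E\{X_jf_T(t)S_C(t)\}dt\big|\ge Kn^{-\alpha}$, where $0<\alpha<1/2$.

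(F) If $|S|\le\rho$, $\beta$ is supported on $S$ and $\|\beta-\beta_S^*\|_\infty\le\zeta$, then $\lambda_{\min}\{\mathbf H(\beta)_{SS}\}\ge\kappa_{\min}$. The same matrix with second moments in place of covariances has eigenvalues at most $\kappa_{\max}$.

Call $j$ *sign-stable given $J$* if there is a nonrandom $\sigma\in\{-1,1\}$ such that, for every $t\in[0,\tau]$, almost surely

$$
\sigma\,\mathrm E\{X_jS_T(t)f_C(t)\mid\mathbf X_J\}\ge0,\qquad \sigma\,\mathrm E\{X_jS_T(t)S_C(t)\mid\mathbf X_J\}\ge0.
$$

(G) Every $j\in\mathcal M$ is sign-stable given $\mathcal M_O\setminus j$.

The proof of Lemma 2(ii) in [2] takes the factor $\exp(\beta_S^{*\top}\mathbf X)$ outside a conditional expectation given $\mathbf X_{\mathcal M_O\setminus j}$, for an arbitrary working model $S$. In general, this requires $\mathbf X_S$ to be among the conditioning variables. The condition is therefore applied there in the following form.

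(G′) For $|S|<\rho$, every $j\in\mathcal M$ is sign-stable given $(\mathcal M_O\cup S)\setminus j$.

The two forms coincide if, for example, the covariates outside $\mathcal M_O$ are independent of $\mathbf X_{\mathcal M_O}$. Our theorems use neither (C) nor the upper bound in (F).

### 3.2. Main results

All statements are for sufficiently large $n$. The constants $c_k$ are positive and depend only on the constants in the conditions.

**Theorem 1.** *Assume (A), (B), (D)–(F) and (G′), and let $\rho^3\ln p/n\to0$. With probability at least $1-6p^{-3\rho}$,*

$$
\min_{|S|<\rho,\ \mathcal M\not\subset S}\Delta(S)\ge\tfrac14n^{1-2\alpha}-c_2\,\rho\ln p.
$$

*In particular, (1) holds.*

The exponent $\alpha$ in (1) is that of (E), as in the original proof. For $\alpha\ge1/4$, the lower bound in (1) is negative once $c_2\ge c_1$, so (1) has content only for $\alpha<1/4$. Theorem 1 is informative for every $\alpha<1/2$, provided $\rho\ln p=o(n^{1-2\alpha})$.

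The next result shows that (G′) cannot simply be replaced by (G).

**Proposition 1.** *There is a model with $\rho=3$ and $p=n^2$ that satisfies (A)–(G) for every $\alpha\in(0,1/2)$, and in which some $S$ with $|S|<\rho$ and $\mathcal M\not\subset S$ has $\Delta(S)=O(\ln n)$ with probability tending to one. In this model, (1) fails for all $\alpha<1/4$ and all $c_1,c_2>0$.*

The failure occurs because (F) does not reach the set $S\cup\mathcal M$, which may have more than $\rho$ elements. With a little more room, the printed condition suffices.

**Theorem 2.** *Assume (A), (B) and (D)–(G), and let $\rho^3\ln p/n\to0$. With probability at least $1-6p^{-3\rho}$,*

$$
\Delta(S)\ge c_3n^{1-2\alpha}-c_4\,\rho^2\ln p
$$

*simultaneously for all $S$ with $|S|<\rho$ and $\mathcal M\not\subset S$ for which either (i) $|S\cup\mathcal M|\le\rho$ or (ii) $\rho\ge c_5|\mathcal M|$. In particular, (1) holds if $\rho\ge c_5|\mathcal M|$.*

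Corollaries 1–3 of [2] all assume that

$$
\rho>2n^{2\alpha}\,\mathrm E\int_0^\tau\ln\{n\Pr(Y\ge t)\}\,dN(t).\tag{4}
$$

The original theorem is therefore valid as printed wherever [2] applies it:

**Corollary 1.** *Under (A)–(G), (4) and $\rho^3\ln p/n\to0$, the bound (1) holds.*

## 4. Concluding Remarks

The original proof subtracts two likelihoods, so its sampling error enters linearly. In (3) the error enters through the score and is squared, which accounts for the smaller remainder.

The two theorems cover different designs. At $t=0$, Condition (G′) forces each active covariate to be uncorrelated with every other covariate. Condition (G) places no restriction on the covariates outside $\mathcal M_O$, so Theorem 2 allows them to be correlated with the active ones. We have not re-examined the analysis of the stopping rule in [2].

## Appendix

### Preliminary lemmas

Put $B=L+1$, and let $\mathcal B$ be the set of vectors with at most $\rho$ nonzero coordinates and $\|\beta\|_1\le B$. Define

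$$
A=8K(1+K+4e^{2KB}/\omega),\qquad\varepsilon=A\sqrt{\rho\ln p/n},\qquad h=2\rho\varepsilon/\kappa_{\min},
$$

$$
\Omega=\Big\{\sup_{\beta\in\mathcal B}\|\mathbf U(\beta)-\mathbf u(\beta)\|_\infty\le\varepsilon\Big\}.
$$

The lemmas assume (A), (B), (D), (F) and $\rho^3\ln p/n\to0$, so that $h\to0$.

**Lemma 1.** $\Pr(\Omega)\ge1-6p^{-3\rho}$.

**Lemma 2.** *On $\Omega$, for every $|S|\le\rho$, a maximizer $\hat\beta_S$ exists, and every maximizer satisfies $\|\hat\beta_S-\beta_S^*\|_1\le h$. In particular, $\hat\beta_S\in\mathcal B$.*

**Lemma 3.** *Under (E), if $j\in\mathcal M$ is sign-stable given $J$, then $|u_j(\beta)|\ge Kn^{-\alpha}$ for every $\beta$ supported on $J$.*

### Proofs of the results in Section 3.2

**Proof of Theorem 1:** Work on $\Omega$, whose probability is given by Lemma 1. Let $|S|<\rho$ and $j\in\mathcal M\setminus S$. Lemma 3 and (G′) give $|u_j(\hat\beta_S)|\ge Kn^{-\alpha}$. Lemma 2 gives $\hat\beta_S\in\mathcal B$, so $|U_j(\hat\beta_S)|+\varepsilon\ge Kn^{-\alpha}$. By (3) and $(a+b)^2\le2a^2+2b^2$,

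$$
\Delta(S)\ge\frac n{2K^2}\Big(\frac{K^2n^{-2\alpha}}2-\varepsilon^2\Big)=\frac14n^{1-2\alpha}-\frac{A^2}{2K^2}\,\rho\ln p.
$$

This implies (1), because $\rho\ln p\le\sqrt{n\rho^2\ln p}$ once $\ln p\le n$. □

*Remark.* The proof in [2] extracts from its sign condition only the bound $|u_j(\beta_S^*)|\ge Kn^{-\alpha}$. That bound alone also suffices here. By (2) and Lemma 2, it gives $|U_j(\hat\beta_S)|+\varepsilon+K^2h\ge Kn^{-\alpha}$. The remainder is then $O(\rho^3\ln p)$, which is $o(\sqrt{n\rho^2\ln p})$ under the original condition $\rho^4\ln p/n\to0$.

**Proof of Proposition 1:** Let $X_k$, $k\ne4$, be independent and uniform on $\{-1,1\}$, and set $X_4=(X_1+X_2+X_3)/\sqrt3$. Let $T$ have hazard $e^{X_1+X_2}$, let $C$ be an independent standard exponential variable, and take $\tau=1$ and $K=2$. Then $\mathcal M=\mathcal M_O=\{1,2\}$, and (A) and (B) hold.

For $t>0$,

$$
\mathrm E\{X_1S_T(t)\mid X_2\}=\tfrac12\{\exp(-te^{X_2+1})-\exp(-te^{X_2-1})\}<0,
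$$

and likewise with the indices exchanged. This gives (G). By identity (6) below, the integral in (E) is a positive constant, so (E) holds for every $\alpha>0$ and large $n$.

Let $1\le|S|\le3$. The covariance matrix of $\mathbf X_S$ is nonsingular, since the only linear relation among the covariates involves four of them. For some $q>0$, each of the finitely many values $\mathbf x$ of $\mathbf X_S$ satisfies

$$
\Pr(\mathbf X_S=\mathbf x,\ Y\ge1)\ge q,\qquad\Pr\{\mathbf X_S=\mathbf x,\ N(1)=1\}\ge q.
$$

Hence $\mathbf H(\beta)_{SS}$ is positive definite for every $\beta$ supported on $S$. Also, $-\mathbf u$ is the gradient of

$$
\Gamma(\beta)=\mathrm E\int_0^1\big[\ln\mathrm E\{\bar Y(t)e^{\beta^\top\mathbf X}\}-\beta^\top\mathbf X\big]dN(t).
$$

For $\beta$ supported on $S$, we have $\Gamma(\beta)\ge\ln q+q(\max\beta^\top\mathbf X-\min\beta^\top\mathbf X)$, where the extrema are over the support of $\mathbf X$. Thus $\Gamma$ is strictly convex and coercive on these vectors, and $\beta_S^*$ exists uniquely. Only finitely many laws of $(\mathbf X_S,Y,\delta)$ occur as $S$ and $n$ vary. Therefore (C), (D) and (F) hold with fixed constants and $\zeta=1$.

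Now take $S=\{3,4\}$ and $\gamma=\sqrt3\,\mathbf e_4-\mathbf e_3$. Since $\gamma^\top\mathbf X=\beta_0^\top\mathbf X$, we have $\mathbf u(\gamma)=\mathbf 0$, and so $\beta^*_{S\cup\{j\}}=\gamma$ for every $j$. On $\Omega$, concavity and Lemma 2 give

$$
\ell(\hat\beta_{S\cup\{j\}})-\ell(\hat\beta_S)\le\ell(\hat\beta_{S\cup\{j\}})-\ell(\gamma)\le n\,\mathbf U(\gamma)^\top(\hat\beta_{S\cup\{j\}}-\gamma)\le n\varepsilon h=O(\ln n).
$$

For $\alpha<1/4$, the lower bound in (1) is asymptotic to $c_1n^{1-2\alpha}$, so (1) fails. □

*Remark.* Exact collinearity is not essential. Replace $X_4$ by a fresh random sign with probability $n^{-2}$. The full covariance matrix becomes nonsingular, and the conditions persist by continuity and the implicit function theorem. The sample is unchanged with probability at least $1-1/n$.

**Proof of Theorem 2:** We first bound the coefficients from below. For $j\in\mathcal M$, the vector $\beta_0-\beta_{0j}\mathbf e_j$ is supported on $\mathcal M_O\setminus j$. By (G), Lemma 3, (2) and $u_j(\beta_0)=0$,

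$$
Kn^{-\alpha}\le|u_j(\beta_0-\beta_{0j}\mathbf e_j)|\le K^2|\beta_{0j}|,\qquad\text{so}\qquad|\beta_{0j}|\ge b:=n^{-\alpha}/K.\tag{5}
$$

Next we bound the curvature, by a comparison like that in [8, Lemma 3.2]. Let $\|\beta\|_1\le B$ and $|J|\le\rho$. The density of $Q_{\beta,t}$ with respect to $Q_{\beta_J^*,t}$ is at least $e^{-2K\|\beta-\beta_J^*\|_1}\ge e^{-4KB}$. Since $\operatorname{var}Z=\min_c\mathrm E(Z-c)^2$, it follows that $\mathbf H(\beta)\succeq e^{-4KB}\mathbf H(\beta_J^*)$. Put $\kappa=e^{-4KB}\kappa_{\min}$ and $\mathbf G=\mathbf H(\beta)-\kappa\mathbf I$. By (F), $\mathbf v^\top\mathbf G\mathbf v\ge0$ whenever $\mathbf v$ has at most $\rho$ nonzero coordinates.

If $\mathbf v$ has $a>\rho$ nonzero coordinates, average this inequality over the restrictions of $\mathbf v$ to $\rho$ of them, as in [9]. This gives

$$
0\le(\rho-1)\,\mathbf v^\top\mathbf G\mathbf v+(a-\rho)\sum_kG_{kk}v_k^2\le(\rho-1)\,\mathbf v^\top\mathbf G\mathbf v+(a-\rho)K^2\|\mathbf v\|_2^2.
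$$

Let $\mathbf v$ be supported on $S\cup\mathcal M$, and set $c_5=2K^2/\kappa$. In case (i), $a\le\rho$. In case (ii), $(a-\rho)/(\rho-1)\le(|\mathcal M|-1)/(\rho-1)\le1/c_5$. In both cases,

$$
\mathbf v^\top\mathbf H(\beta)\mathbf v\ge\tfrac12\kappa\|\mathbf v\|_2^2\qquad\text{whenever }\|\beta\|_1\le B.
$$

Finally we compare the fit with $\beta_0$, as in [5, 6]. Work on $\Omega$, and put $\mathbf v=\beta_0-\hat\beta_S$ and $g=\max_{j\in\mathcal M\setminus S}|U_j(\hat\beta_S)|$. By (D) and Lemma 2, the segment from $\hat\beta_S$ to $\beta_0$ lies in $\{\|\beta\|_1\le B\}$. Integrate along it, and use that $\mathbf u(\beta_0)=\mathbf 0$ and that $\mathbf U(\hat\beta_S)$ vanishes on $S$:

$$
\tfrac12\kappa\|\mathbf v\|_2^2\le\mathbf v^\top\mathbf u(\hat\beta_S)\le g\sum_{j\in\mathcal M\setminus S}|v_j|+\varepsilon\sqrt{2\rho}\,\|\mathbf v\|_2\le\big(g+\varepsilon\sqrt{2\rho}\big)\frac{\|\mathbf v\|_2^2}{b}.
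$$

The last step holds because $|v_j|=|\beta_{0j}|\ge b$ on the nonempty set $\mathcal M\setminus S$. Thus $g+\varepsilon\sqrt{2\rho}\ge\kappa b/2$, and (3) yields

$$
\Delta(S)\ge\frac{\kappa^2}{16K^4}\,n^{1-2\alpha}-\frac{A^2}{K^2}\,\rho^2\ln p.
$$

In case (ii) this implies (1), because $\rho^2\ln p\le n$ for large $n$. □

**Proof of Corollary 1:** By (5) and (D), $|\mathcal M|\le KLn^\alpha$. The integral in (E) equals $\mathrm E\{X_jN(\tau)\}$, so $\mathrm EN(\tau)\ge n^{-\alpha}$. Hence (4) gives $\rho>2n^\alpha\ln(n\omega)\ge c_5|\mathcal M|$ for large $n$, and Theorem 2 applies. □

### Proofs of Lemmas

**Proof of Lemma 1:** Put $x=4\sqrt{\rho\ln p/n}$, and take $n\ge3B$ so large that $x\le\omega/2$. We use Hoeffding's inequality [10] in the following form: a sum of at most $n$ independent variables with values in $[-c,c]$ differs from its mean by more than $ncx$ with probability at most $2e^{-nx^2/2}=2p^{-8\rho}$.

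Fix $\beta\in\mathcal B$ and $j$, and set

$$
W_l(t)=\bar Y_l(t)e^{\beta^\top\mathbf X_l}\{X_{lj}-m_j(\beta,t)\}.
$$

For fixed $t\le\tau$, these variables are independent, have mean zero, and are bounded by $2Ke^{KB}$. Each of the following statements therefore fails with probability at most $2p^{-8\rho}$:

(a) $\sum_l\bar Y_l(\tau)\ge n\omega/2$;

(b) $\big|n^{-1}\sum_i\int_0^\tau\{X_{ij}-m_j(\beta,t)\}dN_i(t)-u_j(\beta)\big|\le2Kx$;

(c) for a given $i$, if $Y_i\le\tau$ then $\big|\sum_{l\ne i}W_l(Y_i)\big|\le2Ke^{KB}nx$.

For (c), we condition on $Y_i$, which is independent of the other subjects.

If (a) and (c) hold and $Y_i\le\tau$, then

$$
|\hat m_j(\beta,Y_i)-m_j(\beta,Y_i)|=\frac{|\sum_lW_l(Y_i)|}{\sum_l\bar Y_l(Y_i)e^{\beta^\top\mathbf X_l}}\le\frac{2Ke^{KB}(nx+1)}{e^{-KB}n\omega/2}\le\frac{8Ke^{2KB}}{\omega}\,x.
$$

The score evaluates $\hat m_j$ only at these times. So (a), (b) and all $n$ instances of (c) give $|U_j(\beta)-u_j(\beta)|\le(2K+8Ke^{2KB}/\omega)x$.

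Apply this to every $j$ and every $\beta$ in the grid $\mathcal B\cap n^{-1}\mathbb Z^p$, which has at most $\{p(2nB+1)\}^\rho\le p^{3\rho}$ points. At most $1+(n+1)p^{3\rho+1}\le3p^{5\rho}$ statements are involved, so they all hold with probability at least $1-6p^{-3\rho}$.

Rounding coordinates toward zero moves any $\beta\in\mathcal B$ to a grid point at $l_1$-distance at most $\rho/n\le x$. By (2), this changes $U_j-u_j$ by at most $2K^2x$. The total error is at most $(2K+2K^2+8Ke^{2KB}/\omega)x=\varepsilon$. □

**Proof of Lemma 2:** We use the standard localization argument for concave criteria; see [11]. The case $S=\emptyset$ is trivial. Take $n$ so large that $h\le\min(1,\zeta)$, and let $\mathbf v$ be supported on $S$ with $\|\mathbf v\|_1=h$. Then $\beta_S^*+\mathbf v\in\mathcal B$, $\mathbf v^\top\mathbf u(\beta_S^*)=0$ and $\|\mathbf v\|_2^2\ge h^2/\rho$. On $\Omega$, Condition (F) gives

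$$
\mathbf v^\top\mathbf U(\beta_S^*+\mathbf v)\le h\varepsilon-\int_0^1\mathbf v^\top\mathbf H(\beta_S^*+s\mathbf v)\mathbf v\,ds\le h\varepsilon-\kappa_{\min}h^2/\rho=-h\varepsilon<0.
$$

The concave function $s\mapsto\ell(\beta_S^*+s\mathbf v)$ is therefore strictly decreasing for $s\ge1$. Among vectors supported on $S$, every point outside the compact ball $\{\|\beta-\beta_S^*\|_1\le h\}$ thus has a smaller likelihood than some point of the ball. Hence the maximum is attained, and only in the ball. □

**Proof of Lemma 3:** This is the sign argument of [2], which builds on the marginal case in [12]. We keep the boundary term at $\tau$ and leave $\beta$ arbitrary. Integrating the derivative of $S_TS_C$ gives

$$
\int_0^\tau f_TS_C\,dt=1-S_T(\tau)S_C(\tau)-\int_0^\tau S_Tf_C\,dt.
$$

Multiply by $X_j$ and take expectations. Since $\mathrm EX_j=0$,

$$
\mathrm E\{X_jN(\tau)\}=\int_0^\tau\mathrm E(X_jf_TS_C)\,dt=-\mathrm E\{X_jS_T(\tau)S_C(\tau)\}-\int_0^\tau\mathrm E(X_jS_Tf_C)\,dt.\tag{6}
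$$

Sign stability gives $\sigma\mathrm E\{X_jN(\tau)\}\le0$, and (E) improves this to $\sigma\mathrm E\{X_jN(\tau)\}\le-Kn^{-\alpha}$.

If $\beta$ is supported on $J$, then $e^{\beta^\top\mathbf X}$ is a function of $\mathbf X_J$. The numerator of $\sigma m_j(\beta,t)$ is therefore

$$
\mathrm E\big[e^{\beta^\top\mathbf X}\,\sigma\,\mathrm E\{X_jS_T(t)S_C(t)\mid\mathbf X_J\}\big]\ge0.
$$

Consequently,

$$
\sigma u_j(\beta)=\sigma\mathrm E\{X_jN(\tau)\}-\mathrm E\int_0^\tau\sigma m_j(\beta,t)\,dN(t)\le-Kn^{-\alpha}.\qquad\square
$$
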